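\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\bits}{\{0,1\}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Regularity and the Input Length of Hardness Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show how the input length needed to make a weakly one-way function strongly one-way depends on the ratio $\rho$ between its largest and smallest preimage sizes. Suppose a length-preserving function on $n$ bits is hard on a fraction $\delta$ of its inputs and the target inversion probability is $\varepsilon$, where $n^{-O(1)}\le\delta=o(1)$ and $2^{-n/\log n}\le\varepsilon=o(1)$. If $\rho\le(n/\varepsilon)^{O(1)}$, we achieve input length $O(n)$ with polynomial security loss and without knowing the preimage sizes. The previous bound was $O(n\log n)$. The same construction gives a pseudorandom generator with a linear seed from any one-way function with polynomially bounded $\rho$. If $\rho=(n/\varepsilon)^{\omega(1)}$, we prove that every black-box construction, however adaptive, needs input length $(1-o(1))(n/\delta)\ln(1/\varepsilon)$, provided that its costs are polynomial in $n/\varepsilon$ and that its reduction consists of independent trials, each querying the inverter once. Thus Yao's direct power is optimal for such reductions, including the leading constant. For unrestricted functions the lower bound extends to all $\delta,\varepsilon=o(1)$ with $\delta\varepsilon\ge2^{-o(n)}$, to costs $2^{o(n)}$, and to $o(n)$ queries per trial. It does not cover arbitrarily many queries per trial.
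\end{abstract}

\section{Introduction}

Let $F$ map $\bits^n$ to itself, and suppose every efficient algorithm fails to invert it on a fraction $\delta$ of the inputs. Hardness amplification builds from $F$ a function $F'$, on inputs of some length $L$, that no efficient algorithm inverts with probability $\varepsilon$. Yao's direct power \cite{yao} does this with $L\approx(n/\delta)\ln(1/\varepsilon)$. Security is measured against input length, so the increase is costly. Goldreich et al.\ \cite{gilvz} showed that linear length suffices when $F$ is a permutation or is regular with a known preimage size.

Our starting point is the paper of Compton \cite{compton}, which derives Yao's theorem and the permutation case from two conditional expectation bounds. In both proofs the reduction plants its challenge in an output of $F'$, queries the inverter once, and succeeds with a probability $W$ that depends on the challenge. One shows that $W$ exceeds a threshold $\sigma$ on most challenges, and then repeats this trial. We ask for which functions a reduction of this kind can be security preserving. By this we mean that the input length grows linearly and the loss in time and success probability is polynomial in $n/\varepsilon$. (The definition in \cite{compton} allows only a loss polynomial in $n$. We do not claim that for our construction.)

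Call the nonempty preimage sets of $F$ its \emph{fibers}, and say $F$ is \emph{$\rho$-regular} if their sizes are within a factor $\rho$ of each other. Our first result, Theorem~\ref{upper}, amplifies every $\rho$-regular function with a one-query reduction and
\begin{equation}\label{introupper}
L=3n+O\Bigl(\log t\cdot\log\frac{n\rho}{\delta\varepsilon}\Bigr),
\qquad t=O\Bigl(\frac1\delta\log\frac{\rho}{\delta\varepsilon}\Bigr).
\end{equation}
The construction calls $F$ only $t+1$ times and is not told the fiber sizes. The loss $1/\sigma$ is polynomial in $\rho$, $1/\delta$ and $1/\varepsilon$. The length is $O(n)$ when $\delta\ge n^{-O(1)}$ and $\log(\rho/\varepsilon)=O(n/\log n)$.

Our second result, Theorem~\ref{lower}, applies to every black-box construction that calls $F$ at the single length $n$. Its calls may be adaptive and its processing arbitrary. Suppose that the construction and a trial of the reduction each call $F$ at most $q$ times, and that a trial queries the inverter at most $r$ times. If $\delta,\varepsilon\to0$ and $r+\log(nq/(\delta\varepsilon\sigma))=o(\min(n,\log\rho))$, then amplifying all $\rho$-regular functions requires
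\begin{equation}\label{introlower}
L\ge(1-o(1))\,\frac n\delta\ln\frac1\varepsilon.
\end{equation}
The functions that force this have only two fiber sizes.

Together the results give a dichotomy, Corollary~\ref{dichotomy}, for one-query reductions with polynomial costs in the range $n^{-O(1)}\le\delta=o(1)$ and $2^{-n/\log n}\le\varepsilon=o(1)$. When $\rho$ is polynomial in $n/\varepsilon$, linear length suffices. When it is superpolynomial, not even a constant fraction of Yao's length can be saved.

The restriction on $r$ is a real limitation. The number of independent trials is unlimited, but we do not prove \eqref{introlower} for a reduction that combines arbitrarily many answers in one trial. Corollary~\ref{many} goes part of the way. For unrestricted functions it gives $L=\Omega(n/\delta)$ for reductions making up to $c_0n/\varepsilon$ queries in all, when $nq/\delta\le2^{c_0n}$, for a small constant $c_0$.

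For regular functions of unknown fiber size, Di Crescenzo and Impagliazzo \cite{di} obtained security preserving amplification in a model where public random bits are not counted. Counting all bits, the best length we know of is $O(n\log n)$, due to Haitner, Harnik and Reingold \cite{hhr}. They derandomize the randomized iterate of Goldreich, Krawczyk and Luby \cite{gkl} with a generator for bounded space, and obtain a pseudorandom generator with seed length $O(n\log n)$ in the same way. Yu, Li and Weng \cite{ylw} reduced this seed to $O(n)$ when the hardness of $F$ is known, and to $n\cdot\omega(1)$ in general. Corollary~\ref{prg} gives seed length $O(n)$ from every $n^{O(1)}$-regular one-way function, with $O(n/\log n)$ calls. That number of calls is optimal for fully black-box constructions, by Holenstein and Sinha \cite{hs}.

As for lower bounds, Lin, Trevisan and Wee \cite{ltw} proved that amplification needs $\Omega(\delta^{-1}\log(1/\varepsilon))$ calls and length $n+\Omega(\log(1/\varepsilon))-O(\log q)$. Brzuska, Couteau, Karanko and Rohrbach \cite{bckr} proved $L=\Omega(1/\delta)$ for non-adaptive constructions of direct product form. These papers do not restrict the reduction as we do. In exchange, \eqref{introlower} puts no condition on the form of the construction, and it is tight.

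The lower bound rests on an entropy inequality. Say informally that a value of $F$ is \emph{critical} for an input of $F'$ if a random fiber, relabeled with that value, would produce many new preimages of the same output. Enlarging the fiber of a critical value makes $F'$ lose information. We pass from a permutation to a very lossy function by merging fibers. Only $L$ bits can be lost along the way, so at some point a typical input has at most about $L/n$ critical values. With probability about $e^{-\delta L/n}$ none of them is hard, and then a preimage can safely be revealed. Integrating influences along a monotone path is familiar from the Margulis--Russo formula \cite{russo}. An inverter that withholds revealing preimages, and the contrast between injective and lossy oracles, are used in \cite{hs}. Analyzing such an inverter by changing the oracle at a random place goes back to Simon \cite{simon} and to Haitner and Holenstein \cite{hh}.

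The upper bound recycles the hash key of the randomized iterate by expander steps, in a recursion like those of \cite{gilvz,inw}. A bounded-space generator must preserve exponentially small collision probabilities, which costs $\Theta(n)$ bits per level. We instead mask each expander label with a short hash of the current state. Each level then multiplies the normalized collision probability by only a constant.

Sections~\ref{entropy} and~\ref{walks} prove the two probabilistic results. Section~\ref{defs} defines amplifiers. Section~\ref{optimal} proves \eqref{introlower}, and Section~\ref{preserving} proves \eqref{introupper} and its corollaries. Section~\ref{conclusion} states what remains open.

\section{An Entropy Bound for Merged Fibers}\label{entropy}

Write $X=\bits^n$, and let $\log$ denote the binary logarithm. A \emph{value} of $F\colon X\to X$ is an element of its range. A \emph{construction} is a deterministic algorithm which, given an oracle for any such $F$, computes a function $F'$ on $\bits^L$ with at most $q$ calls. An input $z$ \emph{sees} $w$ under $F$ if some call in the computation of $F'(z)$ is answered by $w$. If a second oracle agrees with $F$ on the calls made by $z$, the two computations are identical. Let $N(y)$ be the number of preimages of $y$ under $F'$.

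In this section $\rho$ is a power of two. Let $a$ be a power of $\rho$ with $\rho a\le2^n$, and let $m\le2^n/a$ be a multiple of $\rho$. Denote by $\cald(a,m)$ the uniform distribution on functions that have $m$ fibers of size $a$, all other fibers having size $\rho a$. The values of those $m$ fibers are \emph{small}.

For small values $w$ and $v$, let $F^{wv}$ be $F$ followed by the transposition of $w$ and $v$. For $v\ne w$, let $V(F,y,w,v)$ be the set of inputs which, under $F^{wv}$, have output $y$, see $w$, and do not see $v$. For $p>0$ put
\[
\theta(F,y,w,p)=\frac1m\sum_{v\ne w\text{ small}}\min\bigl(1,\;p\,|V(F,y,w,v)|\bigr).
\]

\begin{definition}
Fix $0<\eta\le1$. A small value $w$ is \emph{critical} for $z$ if $z$ sees $w$ and $\theta(F,y,w,1/N(y))>\eta$, where $y=F'(z)$. Let $D(a,m)$ be the expected number of critical values when $F\sim\cald(a,m)$ and $z$ is uniform.
\end{definition}

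\begin{theorem}\label{merge}
Suppose $\rho\eta>30$, and let $J\ge1$ satisfy $\rho^J\le2^n/(44n(L+n)q^2)$. Then
\[
\sum_{j<J}\ \sum_m\frac\rho m\,D(\rho^j,m)\le\frac{L\ln2+1}{\ln(\rho\eta/30)},
\]
where $m$ runs over the positive multiples of $\rho$ up to $2^n/\rho^j$.
\end{theorem}

\begin{proof}
Put $\varphi(x)=x\ln x$, with $\varphi(0)=0$, and $\Phi(F)=2^{-L}\sum_y\varphi(N(y))$. This is the entropy of a uniform input given its output, so $0\le\Phi\le L\ln2$.

Draw $F\sim\cald(a,m)$, a uniform small value $w$, and a uniform set $M$ of $\rho-1$ other small values. Form $\tilde F$ by replacing each value in $M$ with $w$. By symmetry, $\tilde F\sim\cald(a,m-\rho)$. Since $\cald(a,0)=\cald(\rho a,2^n/(\rho a))$, these steps form a single chain, and the expected increments of $\Phi$ sum to at most $L\ln2$. We bound each increment from below.

\smallskip
\emph{A formula for the increment.} For integers $b\ge0$ and $u\ge1$ let
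\[
\chi(b,u)=\frac{\varphi(b+u)-\varphi(b)}u=1+\int_0^1\ln(b+xu)\,dx .
\]
Since $x(b+u)\le b+xu\le b+u$, we have
\begin{equation}\label{chi}
0\le\ln(b+u)\le\chi(b,u)\le1+\ln(b+u).
\end{equation}
When $z$ sees $w$, write $\chi=\chi(b,u)$, where $u$ of the preimages of $F'(z)$ see $w$ and $b$ do not. Define $\tilde\chi$ in the same way under $\tilde F$. If $b(y)$ counts the preimages of $y$ that do not see $w$, then
\[
\mu(F,w):=2^{-L}\sum_y\bigl(\varphi(N(y))-\varphi(b(y))\bigr)=\expec_z\bigl[\ind\{z\text{ sees }w\}\,\chi\bigr].
\]

The inputs that do not see $w$ under $\tilde F$ are those that see no value of $M\cup\{w\}$ under $F$, and they have the same outputs under both. The function $u\mapsto\varphi(N)-\varphi(N-u)$ on $\{0,\dots,N\}$ is concave, nondecreasing and zero at $0$, hence subadditive. Therefore
\[
\Phi(\tilde F)-\mu(\tilde F,w)\ge\Phi(F)-\sum_{v\in M\cup\{w\}}\mu(F,v).
\]
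The last sum has expectation $\rho\,\expec\mu(F,w)$.

Let $z$ be uniform, and let $A$ be the event that under $F$ it sees $w$ and no value of $M$. On $A$, the first call that $z$ makes to $\tilde F^{-1}(w)$ under $\tilde F$ lies in $F^{-1}(w)$. Given $\tilde F$, $w$ and $z$, the set $F^{-1}(w)$ is a uniform subset of $\tilde F^{-1}(w)$ of density $1/\rho$. As $\tilde\chi\ge0$, it follows that $\expec\mu(\tilde F,w)\ge\rho\,\expec[\ind_A\tilde\chi]$. Putting $\Delta=\ind_A\tilde\chi-\chi$, we obtain
\begin{equation}\label{increment}
\expec[\Phi(\tilde F)-\Phi(F)]\ge\frac\rho m\,\expec_{F,z}\sum_{w\text{ small, seen by }z}\expec_M\Delta .
\end{equation}

\smallskip
\emph{No term is very negative.} Fix $F$, $z$ and a small value $w$ seen by $z$. Put $y=F'(z)$, $N=N(y)$ and $\gamma=\rho q/m$. Any fixed input sees a value of $M$ with probability at most $\gamma$. Consider three sets of inputs: the $b$ preimages of $y$ that do not see $w$, the $u$ preimages that do, and $\{z\}$. Let $\xi$ be the largest fraction of any of these sets that sees a value of $M$, an empty set counting as zero. Then $\expec\xi\le3\gamma$.

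If $\xi\le1/2$, then $A$ holds, and under $\tilde F$ the two counts are at least $(1-\xi)b$ and $(1-\xi)u$. The integral formula gives $\Delta\ge\ln(1-\xi)\ge-2\xi$. If $\xi>1/2$, then $\Delta\ge-\chi\ge-(L+1)$. In both cases
\begin{equation}\label{negative}
\Delta\ge-2\xi(L+1).
\end{equation}

\smallskip
\emph{A critical value gives a large term.} Suppose $w$ is critical. Write $V_v=V(F,y,w,v)$ and $g_v=\min(1,|V_v|/N)$. The sum $\sum_{v\in M}g_v$ has mean $\bar g\ge(\rho-1)\eta\ge\rho\eta/2$. Its variance is at most $\bar g$, since $M$ is a sample without replacement and $0\le g_v\le1$. By Chebyshev's inequality it is at least $\bar g/2$, except with probability $8/(\rho\eta)$.

For $v\in M$, call an element of $V_v$ \emph{spoiled} if it sees a value of $M$ under $F^{wv}$. Given $v\in M$, this has probability at most $\gamma$. Let $f_v$ be the spoiled fraction of $V_v$. By Markov's inequality, $\sum_{v\in M}g_vf_v\le\bar g/4$ except with probability $4\gamma$.

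An unspoiled element of $V_v$ calls the fiber $F^{-1}(v)$ and no other merged fiber. So it is a preimage of $y$ under $\tilde F$, and different $v$ give different preimages. Hence, except with probability $8/(\rho\eta)+5\gamma$, the event $A$ holds and $y$ has at least $N\bar g/4\ge N\rho\eta/8$ preimages under $\tilde F$. In that case \eqref{chi} gives $\Delta\ge\ln(\rho\eta/22)$.

Now $(8/(\rho\eta))\ln(\rho\eta/22)\le8/(22e)<\ln(30/22)$, and $\ln(\rho\eta/22)\le n$. Combining this with \eqref{negative}, we have for every small $w$ seen by $z$
\begin{equation}\label{term}
\expec_M\Delta\ge\ind\{w\text{ is critical}\}\ln(\rho\eta/30)-11\gamma(L+n).
\end{equation}

\smallskip
\emph{Summation.} The distribution of $F$ is invariant under permutations of the domain. So each new call reveals an unseen small value with probability at most $ma/(2^n-q)\le2ma/2^n$, and $z$ sees at most $2qma/2^n$ small values on average. The error terms of \eqref{term}, inserted in \eqref{increment} and summed over all steps, total at most
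\[
\frac{22q^2(L+n)}{2^n}\sum_{j<J}\rho^{j+1}\sum_m\frac\rho m\le\frac{44n(L+n)q^2\rho^J}{2^n}\le1 .
\]
The theorem follows.
\end{proof}

\begin{remark}
For the $t$-fold direct power, almost every small value that is seen is critical. The left side is then about $tJ$, and the right side is about $tn/\log\rho$ when $\eta$ is not too small. So the inequality is essentially tight.
\end{remark}

We also need to know that a bound on $\theta$ remains useful when it is evaluated after a transposition.

\begin{lemma}\label{swap}
Fix $F$ in the support of $\cald(a,m)$, a small value $w$, an output $y$ and $p>0$. Let $T$ be the set of small $v\ne w$ with $\theta(F^{wv},y,w,p)\le2\eta$. Then
\[
\sum_{v\in T}\min\bigl(1,\;p\,|V(F,y,w,v)|\bigr)\le2\eta m+q+1 .
\]
\end{lemma}

\begin{proof}
Assume $T$ is nonempty. Spread the term for $v$ evenly over the pairs $(v,z)$ with $z\in V(F,y,w,v)$. Each pair has weight at most $p$, and the total weight is at most $|T|$. Say that $v'\in T$ \emph{blocks} $(v,z)$ if $v'=v$ or $z$ sees $v'$ under $F^{wv}$. A pair is blocked by at most $q+1$ values, so some $v'\in T$ blocks weight at most $q+1$.

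The oracles $F^{wv}$ and $(F^{wv'})^{wv}$ differ only on $F^{-1}(w)\cup F^{-1}(v')$. If $(v,z)$ is not blocked by $v'$, then $z$ calls neither fiber under $F^{wv}$, so $z\in V(F^{wv'},y,w,v)$. The unblocked weight is therefore at most $m\,\theta(F^{wv'},y,w,p)\le2\eta m$.
\end{proof}

\section{Expander-Hash Walks and Collision Probability}\label{walks}

In this section $F$ is $\rho$-regular with range $Y$, for any real $\rho\ge1$. Let $\pi$ be the distribution of $F(x)$ for uniform $x$. Thus $1/(\rho|Y|)\le\pi(w)\le\rho/|Y|$ for $w\in Y$.

Fix an integer $J\ge1$ and $0<\lambda<1$. Let $d$ be the least even integer with $2^{d/2}\ge(3n+5dJ)/\lambda$, so that $d=O(\log(nJ/\lambda))$. Put $\ell_i=2n+5di$. We use three standard polynomial time families.
\begin{enumerate}
\item Pairwise independent functions $h_s\colon X\to X$ with $s\in\bits^{2n}$, namely the affine maps of $\mathrm{GF}(2^n)$.
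\item For $i<J$, a map $\Gamma_i\colon\bits^d\to\bits^{\ell_i}$ whose output on a uniform input is $\lambda$-biased \cite{aghp}. Adding $\Gamma_i(e)$ for uniform $e$ is an expander step: it multiplies the $2$-norm of any function of mean zero by at most $\lambda$.
\item For $i<J$, tags $\tau_u\colon\bits^{n+\ell_i}\to\bits^d$ with $u\in\bits^{4d}$, such that $\prob_u\{\tau_u(a)\oplus\tau_u(a')=e\}\le2^{1-d}$ for all $a\ne a'$ and all $e$. To get these, read $a$ as a polynomial of degree less than $2^d$ over $\mathrm{GF}(2^{2d})$, evaluate it at one half of $u$, multiply by the other half, and keep $d$ bits.
\end{enumerate}

Let $\Omega_i=Y\times\bits^{\ell_i}$, and let $\pi_i$ be the product of $\pi$ with the uniform measure. Define $\Psi_i\colon\Omega_i\to\Omega_i$ recursively. First,
\[
\Psi_0(w,s)=(F(h_s(w)),s).
\]
To compute $\Psi_{i+1}(w,s,e,u)$, where $|e|=d$ and $|u|=4d$, put
\[
(w',s')=\Psi_i(w,s),\qquad a=(w',\,s'\oplus\Gamma_i(e)),
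\]
and output
\[
\bigl(\Psi_i(a),\ e\oplus\tau_u(a),\ u\bigr).
\]

The computation of $\Psi_i$ can be done in place, on a state in $\Omega_i$. It consists of $2^i$ \emph{steps}, each applying $\Psi_0$ to the leading coordinates. Between consecutive steps there is a \emph{bridge}, which replaces $s'$ by $s'\oplus\Gamma(e)$ and then $e$ by $e\oplus\tau_u(a)$ at the appropriate level. A bridge fixes the first coordinate and is efficiently invertible. Let $\omega_j$ be the state just before step $j+1$, let $\omega_{2^i}$ be the output, and let $w_j$ be the first coordinate of $\omega_j$. None of this requires knowledge of $Y$ or of the fiber sizes.

\begin{theorem}\label{walk}
Put $C_i=2\rho\,9^i$ and $\zeta_i=\lambda\sqrt{2\rho}\,(5^i-3^i)$. For $i\le J$ and $\omega_0\sim\pi_i$ the following hold.
\begin{itemize}
\item[(i)] For every $T\subseteq Y$, the measure $w\mapsto\prob\{w_0,\dots,w_{2^i-1}\in T,\ w_{2^i}=w\}$ is within $\zeta_i$ of $\pi(T)^{2^i}\pi$ in the $1$-norm.
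\item[(ii)] There is a set $K_i\subseteq\Omega_i$ with $\pi_i(K_i)\ge1-\zeta_i$ such that two independent samples from $\pi_i$ both lie in $K_i$ and collide under $\Psi_i$ with probability at most $C_i/|\Omega_i|$.
\end{itemize}
\end{theorem}

\begin{proof}
For $i=0$, the value $w_1$ has distribution $\pi$ and is independent of $w_0$, which gives (i). For (ii) take $K_0=\Omega_0$. A collision needs equal keys. Given that, it has probability at most $2\sum_w\pi(w)^2\le2\rho/|Y|$, by pairwise independence.

Assume both statements for $i$. Let $p_T$ be the distribution of $a$ restricted to the event that $(w,s)\in K_i$ and $w_0,\dots,w_{2^i-1}\in T$. By (ii), the corresponding measure of $(w',s')$ has squared $2$-norm at most $C_i/|\Omega_i|$. Apply the expander step for each fixed $w'$, and then the Cauchy--Schwarz inequality. This shows that $p_T$ is within $\lambda\sqrt{C_i}$, in the $1$-norm, of the product of its marginal on $Y$ with the uniform measure. By (i) and (ii), that marginal is within $2\zeta_i$ of $\pi(T)^{2^i}\pi$. Hence
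\begin{equation}\label{mixed}
\bigl\|p_T-\pi(T)^{2^i}\pi_i\bigr\|_1\le f:=2\zeta_i+\lambda\sqrt{C_i}.
\end{equation}
Note that $\zeta_{i+1}=\zeta_i+2f$.

Now apply (i) to the second use of $\Psi_i$. The error is at most $\zeta_i$ from inputs outside $K_i$, plus $f$ from \eqref{mixed}, plus $\zeta_i$ from the second half. This is at most $\zeta_{i+1}$, which proves (i).

For (ii), write $p=p_Y$ and $A=\{a\in K_i:p(a)\le2\pi_i(a)\}$. Let $K_{i+1}$ be the set of inputs with $(w,s)\in K_i$ and $a\in A$. By \eqref{mixed}, the set where $p>2\pi_i$ has $\pi_i$-measure at most $f$. So
\[
\pi_{i+1}(K_{i+1})=p(A)\ge\pi_i(A)-f\ge1-\zeta_i-2f=1-\zeta_{i+1}.
\]

Take two independent inputs, with intermediate states $a$ and $\hat a$ and labels $e$ and $\hat e$. To collide they must have the same $u$, which has probability $2^{-4d}$. Condition on this. The common $u$ is uniform, and it affects neither $a$, $\hat a$ nor membership in $K_{i+1}$. There are two ways for the inputs to lie in $K_{i+1}$ and collide.

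If $a=\hat a$, a collision forces $e=\hat e$. Then the first halves collide, with both of their inputs in $K_i$. This has probability at most $2^{-d}C_i/|\Omega_i|$.

If $a\ne\hat a$, a collision forces $\Psi_i(a)=\Psi_i(\hat a)$ with $a,\hat a\in A$. Since $A\subseteq K_i$ and $p\le2\pi_i$ on $A$, this has probability at most $4C_i/|\Omega_i|$. A collision also forces $\tau_u(a)\oplus\tau_u(\hat a)=e\oplus\hat e$, which has conditional probability at most $2^{1-d}$.

The total is at most $9\cdot2^{-5d}C_i/|\Omega_i|=C_{i+1}/|\Omega_{i+1}|$.
\end{proof}

\section{Invertibility and Amplifiers}\label{defs}

An \emph{inverter} for $F'$ is a randomized function $G'$, using fresh coins on each query, that returns an input of $F'$ or the failure symbol $\bot$. Its \emph{success probability} is the probability that $G'(F'(z))$ is a preimage of $F'(z)$ for uniform $z$.

A \emph{trial} is a randomized algorithm with oracles for $F$ and $G'$. Whatever answers it receives, it calls $F$ at most $q$ times and queries $G'$ at most $r\ge1$ times. Let $W(w)$ be the probability that on input $w$ it outputs an element of $F^{-1}(w)$.

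\begin{definition}
A construction and a trial form a \emph{$(\delta,\varepsilon,\sigma)$-amplifier} for $\rho$-regular functions if, for every $\rho$-regular $F\colon X\to X$ and every inverter with success probability at least $\varepsilon$,
\[
\prob_x\{W(F(x))>\sigma\}>1-\delta .
\]
\end{definition}

The full reduction runs $\lceil n/\sigma\rceil$ independent trials and checks their outputs. It inverts $F$ with probability more than $1-\delta-e^{-n}$. Every function is $2^n$-regular, so $\rho=2^n$ is the unrestricted case. The definition places no bound on running time, but the amplifiers we build are efficient.

\begin{proposition}[Yao]\label{yao}
The direct power with $t=\lceil\delta^{-1}\ln(2/\varepsilon)\rceil$ factors is a $(\delta,\varepsilon,\varepsilon/(3t))$-amplifier for all functions, with $r=1$, $q=t$ and $L=nt$.
\end{proposition}

\begin{proof}
The trial puts its challenge in a random coordinate, fills the others with random values of $F$, and returns the corresponding coordinate of the answer. The first bound of \cite[Theorem 2.1]{compton} states that if $0\le Z\le1$ and $\bar W$ is the average of the conditional expectations of $Z$ given $t$ i.i.d.\ random objects, then $\expec Z\le\prob\{\bar W>\sigma\}^t+t\sigma$. Let $Z$ be the success probability of $G'$ on a random output, and let the random objects be the coordinates of that output. Then $W\ge\bar W$, so $\prob\{W>\sigma\}^t\ge2\varepsilon/3>(1-\delta)^t$.
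\end{proof}

\section{From Weakly to Strongly One-Way: The Direct Power Is Optimal}\label{optimal}

Put $c(\delta)=1-\delta-\delta\ln(1/\delta)$. This function is decreasing, tends to $1$ as $\delta\to0$, and exceeds $0.15$ at $\delta=1/2$.

\begin{theorem}\label{lower}
There is an absolute constant $C$ with the following property. Let $\rho>1$, $\delta\le1/2$ and $\varepsilon\le1/8$. Given a $(\delta,\varepsilon,\sigma)$-amplifier for $\rho$-regular functions, put
\[
\kappa=r+\log\frac{nq}{\delta\varepsilon\sigma},\qquad
\beta=\frac\kappa{\log\rho}+\sqrt{\frac\kappa n}.
\]
Then
\[
L\ge\bigl(c(\delta)-C\beta\bigr)\,\frac n\delta\ln\frac1{4\varepsilon}.
\]
\end{theorem}

We first describe a random pair $(F,G')$. Fix $\rho$, $a$, $m$ and $\eta$ as in Section~\ref{entropy}, and a positive integer $k<m-q$. Draw $F\sim\cald(a,m)$ and a uniform set $H$ of $k$ small values. These will be the hard values. For each of the finitely many possible outputs $y$, assign independent uniform \emph{ranks} in $[0,1]$ to all inputs $z$.

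On query $y$, the inverter $G'$ proceeds as follows.
\begin{enumerate}
\item If $y$ has no preimage, it returns $\bot$. Otherwise let $z$ be the preimage of least rank.
\item Let $p$ be the least element of $\{1,1/2,\dots,2^{-L}\}$ that is at least the rank of $z$.
\item If $\theta(F,y,w,p)\le2\eta$ for every $w\in H$ seen by $z$, it returns $z$. Otherwise it returns $\bot$.
\end{enumerate}

\begin{lemma}\label{useful}
The expected success probability of $G'$ is at least $\frac12\bigl(1-k/(m-q)\bigr)^{D(a,m)}$.
\end{lemma}

\begin{proof}
Given $F$ and $y$, the least-ranked preimage $z$ is uniform among the $N=N(y)$ preimages and is independent of its rank. With probability more than $1/2$ this rank is at most $1/N$. Then $p\le2/N$, so $\theta(F,y,w,p)\le2\theta(F,y,w,1/N)$ for all $w$. In that case $z$ is returned unless $H$ contains a value critical for $z$.

If $z$ has $i\le q$ critical values, $H$ misses all of them with probability at least $(1-k/(m-q))^i$. When $y$ is the output of a uniform input, $z$ is a uniform input. Jensen's inequality finishes the proof.
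\end{proof}

\begin{lemma}\label{harmless}
If $m\ge(q+1)/\eta$, then for any trial and for $w$ uniform in $H$,
\[
\expec\,W(w)\le3\cdot2^r(L+r+2)\,\eta .
\]
\end{lemma}

\begin{proof}
Let the trial make one extra call to $F$, at its output. It suffices to bound the probability that some call is answered by $w$. Fix the coins of the trial.

Draw $F$, $H$, $w$ and the ranks, and then a uniform small value $v$. Put $F^*=F^{wv}$, where $F^{ww}=F$, and let $G^*$ be the inverter built from $F^*$ with the same $H$ and ranks. Replacing $F$ by $F^*$ does not change the joint distribution of all these objects. We may therefore study the \emph{real run} of the trial on $w$, with oracles $F^*$ and $G^*$. Given $F^*$, $H$, $w$ and the ranks, $v$ is still a uniform small value.

Let $z_0(y)$ be the least-ranked input that has output $y$ and does not see $w$ under $F$, if there is one. A \emph{shadow run} is a run of the trial on $w$ with oracle $F$, in which each query $y$ is answered by either $\bot$ or $z_0(y)$. There are at most $2^r$ shadow runs, and they do not depend on $v$. Consider three events.
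\begin{itemize}
\item[$E_1$:] $v=w$, or $v$ answers a call of the real run, or $v$ is seen under $F^*$ by the least-ranked preimage of a query of the real run.
\item[$E_2$:] $v$ answers a call of a shadow run, or is seen under $F$ by $z_0(y)$ for a query $y$ of a shadow run.
\item[$E_3$:] $v\ne w$, and $G^*(y)\in V(F,y,w,v)$ for a query $y$ of a shadow run.
\end{itemize}

Suppose none of them occurs. We show by induction that the real run is a shadow run in which no call is answered by $w$. At a call $x$, we have $F^*(x)\ne v$ since $E_1$ fails, and $F(x)\ne v$ since $E_2$ fails. So $F^*(x)=F(x)\ne w$.

At a query $y$, the answer $\bot$ is always allowed in a shadow run. Suppose $G^*$ returns $z$. Under $F^*$ the input $z$ does not see $v$, since $E_1$ fails. It then cannot see $w$, since $E_3$ fails. Thus $z$ has the same computation under $F$, so $z_0(y)$ exists and its rank is at most that of $z$. Since $E_2$ fails, $z_0(y)$ sees neither $w$ nor $v$ under $F$, so it is a preimage of $y$ under $F^*$. Hence $z=z_0(y)$. This completes the induction.

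Counting the values involved gives
\[
\prob(E_1)+\prob(E_2)\le(1+2^r)(r+1)(q+1)/m\le2^{r+1}(r+1)\eta .
\]

For $E_3$, there are fewer than $2^r$ sequences of choices that lead to a query in a shadow run. Fix one, and let $y$ be the resulting query. We may assume $y$ was not asked earlier in that run. Then $y$ is determined by $F$, $H$, $w$ and the ranks attached to other outputs, so $v$ and the ranks attached to $y$ are fresh.

Suppose $G^*(y)\in V(F,y,w,v)$, with the number $p$ in step~2. The returned input sees $w\in H$, so $\theta(F^{wv},y,w,p)\le2\eta$. Also, some element of $V(F,y,w,v)$ has rank at most $p$, which for fixed $v$ has probability at most $\min(1,p|V(F,y,w,v)|)$. By Lemma~\ref{swap}, both happen with probability at most $2\eta+(q+1)/m\le3\eta$. There are $L+1$ choices of $p$, so $\prob(E_3)\le3\cdot2^r(L+1)\eta$. Adding the bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
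By taking $C$ large we may assume that $\beta$ is smaller than any given absolute constant. We may also assume $L\le(n/\delta)\ln(1/\varepsilon)$, so that $\log(L+n)=O(\kappa)$. Note that $1/n\le\beta$.

Put $\alpha=\lfloor\min(\log\rho,\sqrt{\kappa n})\rfloor$. The amplifier works for $2^\alpha$-regular functions, so from now on take $\rho=2^\alpha$, leaving $\beta$ unchanged. Both $\kappa/\alpha$ and $\alpha/n$ are $O(\beta)$. Set
\[
\eta=\frac{\varepsilon\sigma}{4n\,2^r(L+r+2)},
\]
and let $J$ be the largest integer with $\rho^J\le\delta\eta\,2^n/(44n(L+n)q^2)$. Since $\log(1/\eta)=O(\kappa)$,
\begin{equation}\label{params}
J\alpha\ge(1-O(\beta))\,n,\qquad\ln(\rho\eta/30)\ge(1-O(\beta))\,\alpha\ln2 .
\end{equation}
In particular, Theorem~\ref{merge} applies.

Fix $a=\rho^j$ with $j<J$. Put $S=2^n/a$ and $k=\lceil\delta S/(1-1/n)\rceil$. The choice of $J$ gives $\delta S\ge44nq/\eta$. So $k\ge(q+1)/\eta$, and both $k$ and $q+k$ equal $(1+O(1/n))\delta S$. Let $m$ be a multiple of $\rho$ with $q+k<m\le S$. We claim that
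\begin{equation}\label{claim}
\bigl(1-k/(m-q)\bigr)^{D(a,m)}<4\varepsilon .
\end{equation}

Suppose not. By Lemma~\ref{useful} the success probability of $G'$ has mean at least $2\varepsilon$, so it is at least $\varepsilon$ with probability at least $\varepsilon$. By Lemma~\ref{harmless}, the fraction of $w\in H$ with $W(w)>\sigma$ has mean at most $3\varepsilon/(4n)$. It therefore exceeds $1/n$ with probability at most $3\varepsilon/4$.

So there is a fixed pair $(F,G')$ in which $G'$ has success probability at least $\varepsilon$, while $W\le\sigma$ on at least $(1-1/n)k\ge\delta S$ small values. Each of these has probability $1/S$, and $F$ is $\rho$-regular. This contradicts the definition of an amplifier and proves \eqref{claim}.

Using $-\ln(1-x)\le x/(1-x)$, we get from \eqref{claim}
\[
D(a,m)\ge\frac{m-q-k}k\,\ln\frac1{4\varepsilon}.
\]
The function $\max(0,1-(q+k)/m)$ is nondecreasing in $m$, so
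\[
\sum_m\frac\rho mD(a,m)\ge\frac{\ln(1/(4\varepsilon))}k\int_{q+k}^S\Bigl(1-\frac{q+k}m\Bigr)dm
=\frac Sk\,c\Bigl(\frac{q+k}S\Bigr)\ln\frac1{4\varepsilon}.
\]
Since $c'(x)=-\ln(1/x)$, the right side is at least $(c(\delta)-O(1/n))\,\delta^{-1}\ln(1/(4\varepsilon))$. Sum over $j<J$, and apply Theorem~\ref{merge} and \eqref{params}. This yields
\[
L+2\ge\bigl(c(\delta)-O(\beta)\bigr)\frac n\delta\ln\frac1{4\varepsilon}.
\]
The additive $2$ is absorbed in the $O(\beta)$ term.
\end{proof}

Inequality \eqref{introlower} is the case $\delta,\varepsilon,\beta\to0$. With $\rho=2^n$ and Proposition~\ref{yao} we obtain the following.

\begin{corollary}\label{sharp}
Let $\delta,\varepsilon\to0$ with $\delta\varepsilon\ge2^{-o(n)}$. Among amplifiers for all functions with $r=o(n)$ and $q/\sigma\le2^{o(n)}$, the optimal input length is $(1+o(1))(n/\delta)\ln(1/\varepsilon)$.
\end{corollary}

The next corollary concerns a reduction regarded as one large trial, whose queries may depend on each other arbitrarily.

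\begin{corollary}\label{many}
There is a constant $c_0>0$ such that the following holds for $\delta\le1/2$, $\varepsilon\le1/8$ and $b=\min(n,\log\rho)$. Every $(\delta,\varepsilon,1/2)$-amplifier for $\rho$-regular functions with $r\le c_0b/\varepsilon$ and $nq/\delta\le2^{c_0b}$ has $L\ge c_0n/\delta$.
\end{corollary}

\begin{proof}
Given an inverter with success probability at least $1/8$, forward each query to it with probability $8\varepsilon$ and otherwise answer $\bot$. This simulates an inverter with success probability at least $\varepsilon$. Run the trial with it, and give up rather than forward more than $\lceil32\varepsilon r\rceil$ queries. By Markov's inequality we give up with probability at most $1/4$. We obtain a $(\delta,1/8,1/4)$-amplifier with $\kappa=O(c_0b)$. Apply Theorem~\ref{lower} with $c_0$ small.
\end{proof}

\begin{remark}
Apart from normalization, the proofs use $L$ only through the bound $N(y)\le2^L$. So Theorem~\ref{lower} also holds when the construction has any number of additional public input bits, copied to its output and not counted in $L$.
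\end{remark}

\section{A Security Preserving Reduction for Almost Regular Functions}\label{preserving}

\begin{theorem}\label{upper}
Let $\rho\ge1$ and $0<\delta,\varepsilon\le1/2$. There are an integer $t=O(\delta^{-1}\log(\rho/(\delta\varepsilon)))$, a construction with $t+1$ calls and
\[
L=3n+O\Bigl(\log t\cdot\log\frac{n\rho}{\delta\varepsilon}\Bigr),
\]
and a trial with $r=1$ and at most $2t+1$ calls, with the following property. For every $\varepsilon'\ge\varepsilon$ they form a $(\delta,\varepsilon',\sigma)$-amplifier for $\rho$-regular functions, where $\sigma=\varepsilon'^2/(64\rho^2t^5)$. Both run in time polynomial in $n$ and $t$.
\end{theorem}

\begin{proof}
Let $t=2^J$ be the least power of two such that $e^{-\delta t}\le\gamma$, where $\gamma=\varepsilon^2/(256\rho^2t^4)$. Take $\lambda=\gamma/(2\rho t^3)$ in Section~\ref{walks}. Then $\zeta_J\le\gamma$ and $C_J\le C$, where $C=2\rho t^4$. Define
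\[
F'(x,s)=\Psi_J(F(x),s).
\]
The input length is $3n+5dJ$, which satisfies the stated bound. Each $w_j$ in the walk is the answer to a call made by $F'$.

On challenge $w$, the trial picks a uniform $j<t$ and a uniform $s\in\bits^{\ell_J}$. It sets $\omega_j=(w,s)$, runs the remaining steps and bridges to get an output $y$, and queries $G'(y)$. It evaluates $F'$ on the answer. If some call in this evaluation is answered by $w$, it returns that call.

Let $G'$ have success probability at least $\varepsilon'$, and let $g(y)$ be the probability that it inverts $y$. Write $\Omega=\Omega_J$. Suppose, for a contradiction, that $B=\{w\in Y:W(w)\le\sigma\}$ has $\pi(B)\ge\delta$.

Call a starting state \emph{evasive} if $w_0,\dots,w_{t-1}\notin B$. By Theorem~\ref{walk}(i), the evasive states have measure at most $e^{-\delta t}+\zeta_J\le2\gamma$. Every state has measure at least $1/(\rho|\Omega|)$, so there are at most $2\gamma\rho|\Omega|$ evasive states.

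Put $P(y)=\pi_J(K_J\cap\Psi_J^{-1}(y))$ and $P_0=8C/(\varepsilon'|\Omega|)$. By Theorem~\ref{walk}(ii), $\sum_yP(y)^2\le C/|\Omega|$. So the outputs with $P(y)>P_0$ have total $P$-measure at most $\varepsilon'/8$. Among the other outputs, those reached from an evasive state have total $P$-measure at most $2\gamma\rho|\Omega|P_0\le\varepsilon'/8$. Let $O$ be the set of outputs of neither kind. Then
\[
P_0\sum_{y\in O}g(y)\ge\sum_{y\in O}P(y)g(y)\ge\varepsilon'-\gamma-\varepsilon'/4\ge\varepsilon'/2 .
\]

Fix $y\in O$ and any preimage $z$ of $y$. The walk of $z$ is not evasive, so $w_j\in B$ for some $j<t$. On a challenge drawn from $\pi$, the trial chooses exactly this $j$ and this state $\omega_j$ with probability at least $1/(t\rho|\Omega|)$. It then queries $y$, and it succeeds if $G'$ returns $z$. These events are disjoint for different pairs $(y,z)$. Therefore
\[
\sum_{w\in B}\pi(w)W(w)\ge\frac1{t\rho|\Omega|}\sum_{y\in O}g(y)\ge\frac{\varepsilon'^2}{16C\rho t}=2\sigma .
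\]
This contradicts $W\le\sigma$ on $B$.
\end{proof}

For example, take $\rho$ and $1/\delta$ polynomial in $n$ and $\varepsilon=2^{-\sqrt n}$. The theorem turns any $n^{O(1)}$-regular length-preserving weakly one-way function into a strongly one-way function with input length $(3+o(1))n$. Combining it with Theorem~\ref{lower} gives the dichotomy.

\begin{corollary}\label{dichotomy}
Let $n^{-O(1)}\le\delta=o(1)$ and $2^{-n/\log n}\le\varepsilon=o(1)$. Consider amplifiers for $\rho$-regular functions with $r=1$ and $q/\sigma\le(n/\varepsilon)^{O(1)}$.
\begin{itemize}
\item[(i)] If $\rho\le(n/\varepsilon)^{O(1)}$, there is one with $L=O(n)$.
\item[(ii)] If $\rho=(n/\varepsilon)^{\omega(1)}$, the optimal input length is $(1+o(1))(n/\delta)\ln(1/\varepsilon)$.
\end{itemize}
\end{corollary}

\begin{proof}
In case (i), Theorem~\ref{upper} has $\log t=O(\log n)$ and $\log(n\rho/(\delta\varepsilon))=O(n/\log n)$. In case (ii), $\kappa=O(\log(n/\varepsilon))$ is both $o(n)$ and $o(\log\rho)$. So $\beta\to0$ in Theorem~\ref{lower}, and Proposition~\ref{yao} matches the bound.
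\end{proof}

The same walk gives a generator. We use the Goldreich--Levin theorem \cite{gl} in the following form. Suppose $(w,A)$ is efficiently samplable and no probabilistic polynomial time algorithm computes $w$ from $A$ with non-negligible probability. If $M$ is a random Toeplitz matrix with $O(\log n)$ rows, then $Mw$ is indistinguishable from uniform given $A$ and $M$.

\begin{corollary}\label{prg}
Every $n^{O(1)}$-regular length-preserving one-way function gives a pseudorandom generator with seed length $O(n)$ that makes $O(n/\log n)$ calls. The generator needs neither the fiber sizes nor the hardness of the function.
\end{corollary}

\begin{proof}
Let $b=\lceil\log n\rceil$, let $t=2^J$ be the least power of two with $tb\ge3n$, and let $\lambda=2^{-b^2}$. Then $\ell:=\ell_J=O(n)$, the error $\zeta_J$ is negligible, and $C_J$ is polynomial.

The seed consists of $x\in X$, $s\in\bits^\ell$, a $b\times n$ Toeplitz matrix $M$, and a pairwise independent function $h$ from $n+\ell$ bits to $\ell-n$ bits. Run the walk from $\omega_0=(F(x),s)$ and output
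\[
M,\quad h,\quad h(\omega_t),\quad Mw_0,\ \dots,\ Mw_{t-1}.
\]
The output is longer than the seed by $tb-2n\ge n$ bits.

Suppose an efficient algorithm computes $w_j$ from $(j,\omega_{j+1})$ with probability $\varepsilon$, for uniform $j<t$. By undoing the bridge before $\omega_{j+1}$, if there is one, we recover the key $s_0$ used in step $j+1$. Then $h_{s_0}(w_j)$ is a preimage of $w_{j+1}$. Let $g(j,\omega)$ be the probability that this procedure, given $j$ and a state $\omega$, inverts the first coordinate of $\omega$.

The output $\omega_t$ is a function of $\omega_{j+1}$. So by Theorem~\ref{walk}(ii), the distribution of $\omega_{j+1}$ restricted to $\omega_0\in K_J$ has squared $2$-norm at most $C_J/|\Omega_J|$. The Cauchy--Schwarz inequality gives
\[
\varepsilon-\zeta_J\le\Bigl(\frac{C_J}{|\Omega_J|}\,\expec_j\sum_\omega g(j,\omega)^2\Bigr)^{1/2}
\le\bigl(C_J\,\rho\;\expec_j\expec_{\omega\sim\pi_J}\,g(j,\omega)\bigr)^{1/2}.
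\]
The last expectation is the probability that an efficient algorithm inverts $F$, since it can append a uniform key to its challenge. Hence $\varepsilon$ is negligible.

By the Goldreich--Levin theorem, $Mw_j$ is pseudorandom given $(j,\omega_{j+1},M)$. From these one can compute $\omega_t$ and all later blocks. A hybrid argument therefore replaces $Mw_0,\dots,Mw_{t-1}$, in that order, by uniform strings. Finally, $\omega_t$ is negligibly close to a distribution with collision probability at most $4C_J2^{-\ell}$. By the leftover hash lemma \cite{hill}, $(h,h(\omega_t))$ is negligibly close to uniform.
\end{proof}

\section{Conclusion}\label{conclusion}

For one-query reductions, in the range of Corollary~\ref{dichotomy}, a single parameter decides whether amplification can preserve security: the ratio of the fiber sizes. Two questions remain.

The first is whether Theorem~\ref{lower} holds in its full range for reductions with polynomially many queries per trial. The factor $2^r$ in Lemma~\ref{harmless} arises because each refusal by the inverter may reveal one bit about the hidden fiber. A different inverter seems necessary to remove it.

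The second is whether linear length is possible for regular functions when $\varepsilon=2^{-\Omega(n)}$. Our recursion spends $\Theta(\log(1/\varepsilon))$ bits at each of its $\log t$ levels, so at that extreme it gives only $O(n\log n)$.

\begin{thebibliography}{99}

\bibitem{aghp} N.~Alon, O.~Goldreich, J.~H\aa stad and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures and Algorithms} 3, 1992.

\bibitem{bckr} C.~Brzuska, G.~Couteau, P.~Karanko and F.~Rohrbach. On derandomizing Yao's weak-to-strong OWF construction. \emph{TCC}, 2021.

\bibitem{compton} K.~J.~Compton. Conditional expectation bounds with applications in cryptography. arXiv:1708.00092, 2017.

\bibitem{di} G.~Di Crescenzo and R.~Impagliazzo. Security-preserving hardness-amplification for any regular one-way function. \emph{STOC}, 1999.

\bibitem{gilvz} O.~Goldreich, R.~Impagliazzo, L.~Levin, R.~Venkatesan and D.~Zuckerman. Security preserving amplification of hardness. \emph{FOCS}, 1990.

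\bibitem{gkl} O.~Goldreich, H.~Krawczyk and M.~Luby. On the existence of pseudorandom generators. \emph{SIAM J. Comput.} 22, 1993.

\bibitem{gl} O.~Goldreich and L.~Levin. A hard-core predicate for all one-way functions. \emph{STOC}, 1989.

\bibitem{hhr} I.~Haitner, D.~Harnik and O.~Reingold. On the power of the randomized iterate. \emph{CRYPTO}, 2006.

\bibitem{hh} I.~Haitner and T.~Holenstein. On the (im)possibility of key dependent encryption. \emph{TCC}, 2009.

\bibitem{hill} J.~H\aa stad, R.~Impagliazzo, L.~Levin and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.} 28, 1999.

\bibitem{hs} T.~Holenstein and M.~Sinha. Constructing a pseudorandom generator requires an almost linear number of calls. \emph{FOCS}, 2012. arXiv:1205.4576.

\bibitem{inw} R.~Impagliazzo, N.~Nisan and A.~Wigderson. Pseudorandomness for network algorithms. \emph{STOC}, 1994.

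\bibitem{ltw} H.~Lin, L.~Trevisan and H.~Wee. On hardness amplification of one-way functions. \emph{TCC}, 2005.

\bibitem{russo} L.~Russo. On the critical percolation probabilities. \emph{Z. Wahrsch. Verw. Gebiete} 56, 1981.

\bibitem{simon} D.~Simon. Finding collisions on a one-way street: Can secure hash functions be based on general assumptions? \emph{EUROCRYPT}, 1998.

\bibitem{yao} A.~C.~Yao. Theory and applications of trapdoor functions. \emph{FOCS}, 1982.

\bibitem{ylw} Y.~Yu, X.~Li and J.~Weng. Pseudorandom generators from regular one-way functions: New constructions with improved parameters. \emph{ASIACRYPT}, 2013.

\end{thebibliography}

\end{document}
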